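\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UD}{\mathsf{UD}}
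\newcommand{\MMD}{\mathsf{MMD}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Empirical Rates for the Generalized MMD:\\
Arbitrary Mapping Classes and a Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized maximum mean discrepancy (GMMD) compares distributions on
different spaces by optimizing over a pair of cycle-consistent maps. The known
bound on its empirical error grows with the entropy of the mapping classes. It
gives $n^{-1/(2d)}$ for Lipschitz maps in dimension $d$, and nothing for
unrestricted maps. This work proves a bound for arbitrary classes on
finite-dimensional spaces, in which the price of truncating the entropy
integral is the effect of enlarging the classes on the population value. For
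universal classes, such as neural networks of unbounded width, the error is
$O(n^{-1/3})$ for all distributions in every dimension. We show that this
cube-root rate is attained with Gaussian kernels and that no estimator improves
it by more than a logarithmic factor. It is caused by atoms, and becomes
$n^{-1/2}$ in their absence. For Lipschitz maps and kernels with
$\alpha$-H\"older features, the worst-case rate is $n^{-\alpha/d}$, again
minimax optimal up to a logarithm.
\end{abstract}

\section{Introduction}

Aligning data from two different spaces calls for a measure of discrepancy
together with maps between the spaces. The generalized maximum mean discrepancy
(GMMD) of \citet{ZMGS} supplies both. It minimizes the metric distortion of two
maps $f\in\cF$ and $g\in\cG$, plus maximum mean discrepancy (MMD) penalties on
their pushforwards. The main theorem of that paper bounds the error of the
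plug-in estimator by entropy integrals of $\cF$ and $\cG$, which must be compact
in the sup-metric. Sharper statistical bounds are listed there as an open
direction.

That theorem suggests that expressive maps make GMMD hard to estimate. Its proof
controls the empirical objective uniformly over $\cF\times\cG$, and for
unrestricted maps uniform convergence does fail: when the distributions are
atomless, a map can be altered on the whole sample without changing its
population objective. However, estimating the optimal \emph{value} requires
less. It suffices that whatever one map achieves on the sample is achieved by
\emph{some} map on the population. We quantify this weaker property.

Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the plug-in error for arbitrary, possibly
noncompact, classes. For kernels with Lipschitz features, including Gaussian
kernels, it implies the bound of \citet{ZMGS} with two of its three entropy terms
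removed.
\item For universal classes the bound contains no entropy of maps and is at most
of order $n^{-1/3}$, whatever the dimension. Theorem~\ref{thm:atoms} shows that
the exponent $1/3$ is optimal among all estimators.
\item For Lipschitz balls we determine the worst-case rate as a function of the
kernel regularity (Theorem~\ref{thm:lip}). Thus the curse of dimensionality for
GMMD is real, but it comes from restricting the maps.
\end{itemize}
The table summarizes the rates for equal sample sizes $n$ in dimension $d\ge3$.
Each plug-in rate has a matching lower bound.
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting & \citet{ZMGS} & Plug-in & Minimax lower bound\\
\hline
Universal maps, all $P,Q$ & not covered & $n^{-1/3}$ & $n^{-1/3}(\log n)^{-2/3}$\\
Universal maps, atomless $P,Q$ & not covered & $n^{-1/2}$ & $n^{-1/2}$\\
Lipschitz maps and features & $n^{-1/(2d)}$ & $n^{-1/d}$ & $(n\log n)^{-1/d}$\\
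Lipschitz maps and kernels & $n^{-1/(2d)}$ & $n^{-1/(2d)}$ & $(n\log n)^{-1/(2d)}$\\
\hline
\end{tabular}
\end{center}

\section{Background and Preliminaries}

\subsection{Notations}

Throughout, $(\cX,d_\cX)$ and $(\cY,d_\cY)$ are compact metric spaces of diameter
at most $K$, and $\cZ:=\cX\times\cY$. All maps are Borel. We write $\cP(\cX)$
for the Borel probability measures on $\cX$, $f_\sharp P$ for a pushforward, and
$\mathsf W_1$ for the 1-Wasserstein distance. For a signed measure,
$\|\mu\|_\TV$ is the total mass of $|\mu|$, and
$d_\TV(P,P'):=\frac12\|P-P'\|_\TV$. The covering number $N(S,r,t)$ is the least
number of closed $r$-balls of radius $t$, centered in $S$, that cover $S$. The
constant in $a\lesssim b$ is universal unless stated otherwise. Minimum and
maximum are $\wedge$ and $\vee$.

The kernels $k_\cX,k_\cY$ are continuous, positive definite, and bounded by $C$.
Their reproducing kernel Hilbert spaces are $\cH_\cX,\cH_\cY$, with feature maps
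$\phi_\cX(x):=k_\cX(x,\cdot)$ and $\phi_\cY(y):=k_\cY(y,\cdot)$. Thus
$\MMD_\cX(P,P')=\|\int\phi_\cX\dd(P-P')\|_{\cH_\cX}$. For $\alpha\in(0,1]$, we
call $k_\cX$ \emph{$\alpha$-regular} with constant $H$ if
\[
\|\phi_\cX(x)-\phi_\cX(x')\|_{\cH_\cX}\le H\,d_\cX(x,x')^\alpha
\qquad\text{for all }x,x'\in\cX.
\]
A kernel that is Lipschitz in each argument is $\frac12$-regular. Finite
mixtures of Gaussian kernels are $1$-regular, and so is every kernel when
$d_\cX$ is the metric it induces.

\subsection{Generalized MMD}

For $z=(x,y)$ and $z'=(x',y')$, let $\Gamma(z,z'):=|d_\cX(x,x')-d_\cY(y,y')|$.
For $\pi,\gamma\in\cP(\cZ)$ with marginals $\pi_1,\pi_2$ and
$\gamma_1,\gamma_2$, set
\[
\cJ(\pi,\gamma):=\int\Gamma\dd(\pi\otimes\pi+\gamma\otimes\gamma+\pi\otimes\gamma)
+\lambda_x\MMD_\cX(\pi_1,\gamma_1)+\lambda_y\MMD_\cY(\pi_2,\gamma_2),
\]
where $\lambda_x,\lambda_y>0$. Given nonempty classes $\cF$ of maps $\cX\to\cY$
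and $\cG$ of maps $\cY\to\cX$, the GMMD is
\[
\UD^{\cF,\cG}(P\|Q):=\inf_{f\in\cF,\,g\in\cG}\cL_{P,Q}(f,g),\qquad
\cL_{P,Q}(f,g):=\cJ\big((\id,f)_\sharp P,(g,\id)_\sharp Q\big).
\]
Let $P_n,Q_m$ be the empirical measures of two independent i.i.d.\ samples from
$P,Q$. We study
\[
\cE_{n,m}(P,Q):=\EE\big|\UD^{\cF,\cG}(P\|Q)-\UD^{\cF,\cG}(P_n\|Q_m)\big|,
\]
with outer expectation if needed. For classes that are compact in the
sup-metrics $d_\cF,d_\cG$, Theorem~1 of \citet{ZMGS} gives
\begin{equation}\label{eq:old}
\cE_{n,m}\lesssim\lambda_y\delta_n(\cF_{k_\cY})+\lambda_x\delta_m(\cG_{k_\cX})
+\delta_{n,m}(\cF,\cG)+\Lambda(n\wedge m)^{-1/2},
\end{equation}
where $\Lambda:=\max\{3K,\lambda_x\sqrt C,\lambda_y\sqrt C\}$. The first two terms
are square roots of entropy integrals for the kernels composed with the maps,
and
\[
\delta_{n,m}(\cF,\cG):=\inf_{u>0}\Big\{u+\frac1{\sqrt{n\wedge m}}\int_u^K
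\sqrt{\log N(\cF,d_\cF,t)+\log N(\cG,d_\cG,t)}\dd t\Big\}.
\]

\section{GMMD Empirical Estimation Rates}

\subsection{A Bound for Arbitrary Mapping Classes}

We combine the metric and the kernel on $\cX$ into
\[
r_\cX(x,x'):=\frac{d_\cX(x,x')}{K}\vee
\frac{\|\phi_\cX(x)-\phi_\cX(x')\|_{\cH_\cX}}{2\sqrt C}\le1,
\]
define $r_\cY$ likewise, and equip $\cZ$ with $r:=r_\cX\vee r_\cY$. In place of
compactness of the classes, we assume that the spaces are finite-dimensional.

\begin{assumption}\label{ass}
For some $D\ge2$, $N(\cZ,r,t)\le(2/t)^D$ for all $t\in(0,1]$.
\end{assumption}

By a volume argument, this holds for all compact $\cX\subset\RR^{d_x}$ and
$\cY\subset\RR^{d_y}$ with $\alpha$-regular kernels, with
$D\le c(\alpha,H,K,C)(d_x+d_y)$. This includes every setting for which
\citet{ZMGS} give an explicit rate.

Three quantities enter the bound. First, let $N(\cF,t)$ be the covering number
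of $\cF$ for the metric $r_\infty(f,f'):=\sup_xr_\cY(f(x),f'(x))$, and set
\[
I(\cF,\eps):=\int_0^1\sqrt{\log N(\cF,t\vee\eps)}\dd t\in[0,\infty],
\qquad\eps\in(0,1].
\]
Note that $I(\cF,1)=0$ for every class. Second, let $\cF^\eps$ consist of all
Borel maps within $r_\infty$-distance $\eps$ of a member of $\cF$. With the
analogous definitions for $\cG$, the \emph{enlargement gain} is
\[
\omega(\eps):=\UD^{\cF,\cG}(P\|Q)-\UD^{\cF^\eps,\cG^\eps}(P\|Q)\ge0 .
\]
Third, writing $p_a:=P(\{a\})$ and summing over the atoms of $P$, set
\[
a_n(P):=\inf_{\tau>0}\Big\{D\tau+\sum_a\sqrt{\frac{p_a}n}\,
\Big(1\wedge\frac{p_a}\tau\Big)\Big\}.
\]

\begin{theorem}[Arbitrary classes]\label{thm:main}
Under Assumption~\ref{ass}, for all $\cF,\cG$, all $P,Q$, and all $n,m\ge1$,
\begin{multline*}
\cE_{n,m}(P,Q)\lesssim\frac{\Lambda D^3}{\sqrt{n\wedge m}}\\
+\inf_{0<\eps\le1}\bigg\{\omega(\eps)+\Lambda\Big(\frac{I(\cF,\eps)}{\sqrt n}
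+\frac{I(\cG,\eps)}{\sqrt m}+\eps\wedge\big(a_n(P)+a_m(Q)\big)\Big)\bigg\}.
\end{multline*}
Moreover, $\omega(\eps)\le12\Lambda\eps$ and
$a_n(P)\le2(D/n)^{1/3}\wedge\sum_a\sqrt{p_a/n}$.
\end{theorem}

Truncating an entropy integral at scale $\eps$ normally costs a term of order
$\eps$. Here it costs only $\omega(\eps)$ and the atomic term. These are never
of larger order than $\eps$, and they can be small even at $\eps=1$.

The proof is in Appendix~\ref{app:main}. Given a map fitted to the sample, a
minimax argument produces a mixture of nearby maps that imitates it on the
population, and the mixture is then rounded at random to a single map. A map
cannot split an atom, so rounding has a cost. The key step is to charge the
squared mass of every relabeled atom inside the minimax problem. This charge is
what leads to the exponent $1/3$.

\subsection{Special Cases}

Call $\cF$ \emph{universal} if, for every $P\in\cP(\cX)$, every Borel map
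$\cX\to\cY$ is a limit in $P$-probability of members of $\cF$; similarly for
$\cG$. On convex Euclidean domains, Lusin's and Tietze's theorems show that the
continuous maps are universal. Hence so are ReLU networks of unbounded width
followed by projection onto the target.

\begin{corollary}[Special cases]\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\cF,\cG$ are universal, then for all $P,Q$,
\[
\cE_{n,m}(P,Q)\lesssim\Lambda\Big(\frac D{n\wedge m}\Big)^{1/3}
+\frac{\Lambda D^3}{\sqrt{n\wedge m}} .
\]
The first term can be omitted if $P$ and $Q$ are atomless.
\item If the kernels are $1$-regular, then for all $\cF,\cG$, up to a constant
depending on $\Lambda,K,C,H$,
\[
\cE_{n,m}(P,Q)\lesssim\delta_{n,m}(\cF,\cG)+D^3(n\wedge m)^{-1/2}.
\]
\item Let $\cX\subset\RR^{d_x}$ and $\cY\subset\RR^{d_y}$ with $d_x,d_y\ge3$, let
the kernels be $\alpha$-regular, and let $\cF,\cG$ consist of all $L$-Lipschitz
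maps, $L\ge1$. Up to a constant independent of $L,n,m,P,Q$,
\[
\cE_{n,m}(P,Q)\lesssim L^\alpha\big(n^{-\alpha/d_x}+m^{-\alpha/d_y}\big).
\]
\item If in part 3 the spaces are unit cubes and $P,Q$ have densities bounded by
$\beta$, then also $\cE_{n,m}(P,Q)\lesssim L^{-1/2}+(n\wedge m)^{-1/2}$, where the
constant may further depend on $\beta$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\begin{remark}[Comparison with \eqref{eq:old}]
Part 2 deletes the first two terms of \eqref{eq:old}, which are responsible for
the rate $n^{-1/(2d)}$. Part 4 concerns compact classes, to which \eqref{eq:old}
applies, and it improves as $L$ grows whereas \eqref{eq:old} deteriorates. For
kernels that are not $1$-regular we do not claim a termwise comparison. Both
explicit rates of \citet{ZMGS} are nevertheless recovered: the Lipschitz rate is
part 3 with $\alpha=\frac12$, and the parametric rate follows by letting
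$\eps\to0$ in Theorem~\ref{thm:main} when $\log N(\cF,t)$ and $\log N(\cG,t)$ are
$O(\log(2/t))$.
\end{remark}

\subsection{Lower Bounds}

Let $\cR_{n,m}:=\inf_{\hat T}\sup_{P,Q}\EE|\hat T-\UD^{\cF,\cG}(P\|Q)|$ be the
minimax risk, where $\hat T$ ranges over estimators based on the two samples. Let
$\cR^0_{n,m}$ be the same risk over atomless $P,Q$. We write
$k_0(u,u'):=e^{-\|u-u'\|^2/2}$ and take $m\ge n$; for $m<n$, exchange the roles
of the two spaces.

\begin{theorem}[The cube-root rate is sharp]\label{thm:atoms}
Let $\cX=[0,1]^{d_x}$ and $\cY=[0,1]^{d_y}$ with $d_x,d_y\ge1$, let both kernels
be $k_0$, and let $\cF,\cG$ be universal. There is $\lambda_0=\lambda_0(d_y)$ such
that, for any $\lambda_x>0$ and $\lambda_y\ge\lambda_0$, there is $c>0$ with
\[
\sup_{P,Q}\cE_{n,m}(P,Q)\ge cn^{-1/3},\qquad
\cR_{n,m}\ge cn^{-1/3}(\log n)^{-2/3},\qquad
\cR^0_{n,m}\ge cn^{-1/2}
\]
for all large $n$ and all $m\ge n$.
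\end{theorem}

The mechanism is simple. If $P$ is uniform on about $n^{1/3}$ atoms, then the mass
that a map sends to a point of $\cY$ lies on a lattice with spacing about
$n^{-1/3}$, and may miss the mass required by $Q$. On the sample, the map can
close this gap by selecting the atoms that happen to be overrepresented. See
Appendix~\ref{app:atoms}.

\begin{theorem}[The Lipschitz rate is sharp]\label{thm:lip}
Let $\cX=\cY=[0,1]^d$ with $d\ge3$, let $k_\cX=k_0$, and let $\cF,\cG$ consist of
all $L$-Lipschitz maps, $L\ge2$. There is $\lambda_0=\lambda_0(d,L)$ such that,
for any $\alpha\in(0,1]$ and $\lambda_y\ge\lambda_0(1+\lambda_x)$, there is $c>0$
with the following property. For all large $n$ and all $m\ge n$, each of
\[
\sup_{P,Q}\cE_{n,m}(P,Q)\ge cn^{-\alpha/d}\qquad\text{and}\qquad
\cR_{n,m}\ge c(n\log n)^{-\alpha/d}
\]
holds for some characteristic kernel $k_\cY$ that is bounded by $2$ and is
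$\alpha$-regular with constant $7$. For $\alpha=\frac12$, this kernel is
$8$-Lipschitz in each argument.
\end{theorem}

The proof is in Appendix~\ref{app:lip}. The kernel depends on $n$, but it stays in
a class over which the upper bound is uniform. The case $\alpha=\frac12$ shows
that the exponent $1/(2d)$ in Corollary~1 of \citet{ZMGS} cannot be improved under
the hypotheses of that corollary alone.

\subsection{Relation to Past Works}

\paragraph{Divergences across spaces.}
We know of no earlier improvement of \eqref{eq:old}. \citet{HGL} analyze a related
reversible Gromov--Monge objective, also through empirical processes indexed by
the mapping classes. For Gromov--Wasserstein distances, whose marginal
constraints are exact, the sharp exponents decay with the dimension
\citep{ZGMS,LOW}. \citet{MNJ} obtain a parametric rate for MMD-penalized optimal
transport. There the data enter only through the penalties, whereas in GMMD they
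also determine the feasible measures $(\id,f)_\sharp P$. The upper bound in
Corollary~\ref{cor}(3) can alternatively be derived from the known domination of
MMD by Wasserstein distances (see \citealp{VG}); for Lipschitz balls, the main
novelty lies in part 4 and Theorem~\ref{thm:lip}.

\paragraph{Sampled optimization.}
Comparing random feasible sets through support functions goes back to
\citet{AV}. The arguments closest to ours are those of \citet{BK}, who use Sion's
theorem to match fractional cuts, and of \citet{BW}. They obtain the rate
$n^{-1/2}$ for sampled Max-Cut and for multilinear problems, respectively. Their
objectives are affine in each variable, so passing to fractional labels is free
and atoms do no harm. This fails for the MMD penalties, and
Theorem~\ref{thm:atoms} shows that the rate itself changes. Our random rounding
follows the proof of the Shapley--Folkman--Starr theorem by \citet{Cas}.

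\paragraph{Technical tools.}
Lemma~\ref{lem:entropy} is an entropy estimate of a known type \citep{CKP}. We
prove it using Maurey's sampling argument and the perceptron covering argument of
\citet{TZ}. The minimax bounds use moment matching \citep{LNS,CL}, the paired
perturbations of \citet{Pan}, and the support-size priors of \citet{WY}.
\citet{NWR} obtained a bound of order $(n\log n)^{-1/d}$ for Wasserstein distances
by a related reduction.

\section{Conclusion}

We bounded the empirical error of GMMD for arbitrary mapping classes and found
the optimal exponents for universal classes and for Lipschitz balls. Several
questions remain open: the logarithmic factors in the minimax risks, the best
dependence on $D$, the rate for small penalties, and the exact rate for a Lipschitz
ball with one fixed Gaussian kernel. Our results concern the value of the
divergence and do not assert that empirically optimal maps generalize.

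\appendix
\section{Proofs}

We use symmetrization and Dudley's entropy bound \citep[Lemma~2.3.1 and
Corollary~2.2.8]{VW}. The latter says that a separable process $\xi$ with
sub-Gaussian increments for a metric $\rho$ on $S$ satisfies
$\EE\sup_s|\xi_s|\lesssim\EE|\xi_{s_0}|+\int_0^\infty\sqrt{\log N(S,\rho,t)}\dd t$.
In particular, for a class $\cU$ of Borel functions bounded by $3$,
\begin{equation}\label{eq:dudley}
\EE\sup_{u\in\cU}\Big|\int u\dd(P-P_n)\Big|\lesssim
\frac1{\sqrt n}\Big(1+\int_0^\infty\sqrt{\log N(\cU,\|\cdot\|_\infty,t)}\dd t\Big).
\end{equation}
A cover with arbitrary centers yields one with centers in the set, at twice the
radius.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first express the objective through a single mean embedding. Let
$\BB:=C(\cZ)\oplus\cH_\cX\oplus\cH_\cY$, normed by the sum of the three norms, and
for $z=(x,y)$ define
\[
\Phi(z):=\Big(\frac{\Gamma(z,\cdot)}K,\frac{\phi_\cX(x)}{\sqrt C},
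\frac{\phi_\cY(y)}{\sqrt C}\Big),\qquad
\Phi\mu:=\int\Phi\dd\mu,\qquad v_P(f):=\int\Phi(x,f(x))\dd P(x).
\]
Each component of $\Phi$ has norm at most $1$ and is $2$-Lipschitz for $r$. Hence
all functions in
\[
\cT:=\{\ell\circ\Phi:\ \ell\in\BB^*,\ \|\ell\|\le1\}
\]
are bounded by $3$ and are $6$-Lipschitz. By symmetry of $\Gamma$, we have
$\int\Gamma\dd(\pi\otimes\pi-\pi'\otimes\pi')=\int\Gamma\dd((\pi-\pi')\otimes(\pi+\pi'))$.
So replacing $\pi$ by $\pi'$ changes the distortion part of $\cJ$ by at most $3K$
times the norm of the first component of $\Phi(\pi-\pi')$. The other two
components control the penalties, and the same holds for $\gamma$. Therefore
\begin{equation}\label{eq:lip}
|\cJ(\pi,\gamma)-\cJ(\pi',\gamma')|\le
\Lambda\big(\|\Phi(\pi-\pi')\|_\BB+\|\Phi(\gamma-\gamma')\|_\BB\big).
\end{equation}

We need three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Independent sums]\label{lem:type}
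For finitely many independent random signed measures $\mu_i$ on $\cZ$ of bounded
total variation,
\[
\EE\Big\|\sum_i(\Phi\mu_i-\EE\Phi\mu_i)\Big\|_\BB\lesssim
\Big(D\sum_i\EE\|\mu_i\|_\TV^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Entropy of the test functions]\label{lem:entropy}
For $t\in(0,1]$,
\[
\log N(\cT,\|\cdot\|_\infty,40t)\lesssim D^2t^{-2+2/D}\log^2(2/t).
\]
\end{lemma}

Fix $\eps\in(0,1]$. For a map $f_0$, let $\mathsf T(f_0)$ be the set of Borel maps
$f$ with $r_\infty(f,f_0)\le\eps$. For $h\in\cT$, define
\[
h^{f_0}(x):=\min\{h(x,y):\ r_\cY(y,f_0(x))\le\eps\}.
\]
This is a lower semicontinuous function of $(x,f_0(x))$, so it is Borel. Also,
\begin{equation}\label{eq:tube}
0\le h(x,f_0(x))-h^{f_0}(x)\le6\eps .
\end{equation}

\begin{lemma}[Transfer of maps]\label{lem:transfer}
There is a universal $c_0$ such that, for all $P,P'\in\cP(\cX)$,
$\hat f\in\mathsf T(f_0)$, and $\tau>0$,
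\begin{multline*}
\inf_{f\in\mathsf T(f_0)}\|v_P(f)-v_{P'}(\hat f)\|_\BB
\le\sup_{h\in\cT}\int h^{f_0}\dd(P-P')\\
+\min\Big\{6\eps,\ c_0D\tau+6\sum_a\big|p_a-P'(\{a\})\big|
\Big(1\wedge\frac{p_a}\tau\Big)\Big\},
\end{multline*}
where the sum is over the atoms of $P$.
\end{lemma}

\underline{Step 1 -- Overestimation.}
For a fixed $f$, Lemma~\ref{lem:type} with $\mu_i=n^{-1}\delta_{(X_i,f(X_i))}$
gives $\EE\|v_{P_n}(f)-v_P(f)\|_\BB\lesssim\sqrt{D/n}$, and likewise for a fixed
$g$. Applying \eqref{eq:lip} to pairs that approach the population infimum yields
\[
\EE\big(\UD^{\cF,\cG}(P_n\|Q_m)-\UD^{\cF,\cG}(P\|Q)\big)_+
\lesssim\Lambda\sqrt{D/(n\wedge m)}.
\]
For later use, sampling only $Q$ gives, for every $P'\in\cP(\cX)$,
\begin{equation}\label{eq:oneside}
\EE\big(\UD^{\cF,\cG}(P'\|Q_m)-\UD^{\cF,\cG}(P'\|Q)\big)_+\lesssim\Lambda\sqrt{D/m}.
\end{equation}

\underline{Step 2 -- Underestimation.}
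We may assume that $I(\cF,\eps)$ and $I(\cG,\eps)$ are finite. Let
$\cN\subset\cF$ be a minimal $\eps$-cover and put
$\cU:=\{h^{f_0}:h\in\cT,\ f_0\in\cN\}$. Every $\hat f\in\cF$ lies in
$\mathsf T(f_0)\subset\cF^\eps$ for some $f_0\in\cN$. Fix $\tau>0$. By
Lemma~\ref{lem:transfer}, simultaneously for all $\hat f\in\cF$,
\begin{multline*}
\inf_{f\in\cF^\eps}\|v_P(f)-v_{P_n}(\hat f)\|_\BB\le
Z_P:=\sup_{u\in\cU}\Big|\int u\dd(P-P_n)\Big|\\
+\min\Big\{6\eps,\ c_0D\tau+6\sum_a|p_a-P_n(\{a\})|\Big(1\wedge\frac{p_a}\tau\Big)\Big\}.
\end{multline*}
Define $Z_Q$ symmetrically, with its own $\tau$. By \eqref{eq:lip}, every
$(\hat f,\hat g)\in\cF\times\cG$ satisfies
$\UD^{\cF^\eps,\cG^\eps}(P\|Q)\le\cL_{P_n,Q_m}(\hat f,\hat g)+\Lambda(Z_P+Z_Q)$.
Thus
\[
\UD^{\cF,\cG}(P\|Q)-\UD^{\cF,\cG}(P_n\|Q_m)\le\omega(\eps)+\Lambda(Z_P+Z_Q).
\]

\underline{Step 3 -- Bounding $\EE Z_P$.}
For $t\in(0,1]$, let $\cT_t$ be a minimal $40t$-cover of $\cT$. If $t\le\eps$, the
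functions $h^{f_0}$ with $h\in\cT_t$ and $f_0\in\cN$ cover $\cU$ at radius $40t$.
If $t>\eps$, take instead the functions $h(\cdot,f(\cdot))$ with $h\in\cT_t$ and
$f$ in a minimal $t$-cover of $\cF$. By \eqref{eq:tube}, they cover $\cU$ at radius
$6\eps+6t+40t\le52t$. In both cases,
\[
\log N(\cU,\|\cdot\|_\infty,104t)\le\log|\cT_t|+\log N(\cF,t\vee\eps).
\]
Now use \eqref{eq:dudley} and Lemma~\ref{lem:entropy}, together with
$\int_0^1Dt^{-1+1/D}\log(2/t)\dd t\le2D^3$ and
$\EE|p_a-P_n(\{a\})|\le\sqrt{p_a/n}$. This gives
\[
\inf_{\tau>0}\EE Z_P\lesssim\frac{D^3+I(\cF,\eps)}{\sqrt n}+\eps\wedge a_n(P).
\]
The analogous bound holds for $Z_Q$, and the main inequality follows.

Finally, \eqref{eq:lip} and the Lipschitz property of $\Phi$ give
$\omega(\eps)\le12\Lambda\eps$. Letting $\tau\to0$ gives
$a_n(P)\le\sum_a\sqrt{p_a/n}$. Since $1\wedge u\le\sqrt u$, we also have
$a_n(P)\le D\tau+(n\tau)^{-1/2}$, which equals $2(D/n)^{1/3}$ at
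$\tau=D^{-2/3}n^{-1/3}$.\qed

\subsection{Complementary Proofs for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:type}}

By symmetrization and Jensen's inequality, it suffices to show
$\EE\|\sum_i\sigma_i\Phi\mu_i\|_\BB\lesssim\sqrt Ds$ for deterministic $\mu_i$,
where the $\sigma_i$ are independent uniform signs and
$s^2:=\sum_i\|\mu_i\|_\TV^2$. Each Hilbert component has second moment at most
$s^2$. The first component is the continuous process
$\xi_z=K^{-1}\sum_i\sigma_i\int\Gamma(z,\cdot)\dd\mu_i$. It satisfies
$\EE|\xi_z|\le s$, and by Hoeffding's inequality its increments are sub-Gaussian
for the metric $2sr$. Dudley's bound gives
$\EE\sup_z|\xi_z|\lesssim s+s\int_0^1\sqrt{D\log(2/t)}\dd t\lesssim\sqrt Ds$.\qed

\subsubsection{Proof of Lemma~\ref{lem:entropy}}

Write $G:=\Gamma/K$. Each $h\in\cT$ is a sum of one function
$\int G(\cdot,w)\dd\mu(w)$ with $\|\mu\|_\TV\le1$ and two functions
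$\langle u,\psi(\cdot)\rangle$ with $\|u\|\le1$, where $\psi$ is a Hilbert component
of $\Phi$. We split each summand into a low-dimensional part and a small
remainder.

Let $\eta:=1\wedge2t^{1/D}\ge t$. Take an $\eta$-cover $V$ of $\cZ$ with
$|V|\le1/t$ and a $t$-cover $W$ with $|W|\le(2/t)^D$. Recall that the unit ball of
a normed space of dimension at most $1/t$ has a $t$-cover of size at most
$(3/t)^{1/t}$.

\emph{Hilbert summands.} Let $\Pi$ be the orthogonal projection onto the span of
$\psi(V)$, and let $\psi^\perp:=\psi-\Pi\psi$. Then $\psi^\perp$ is $2$-Lipschitz,
$\|\psi^\perp\|\le2\eta$, and
$\langle u,\psi\rangle=\langle\Pi u,\psi\rangle+\langle u,\psi^\perp\rangle$. The
first term lies within $t$ of one of $(3/t)^{1/t}$ functions. For the second,
start from $u_0=0$. As long as some $w\in W$ has
$|\langle u-u_j,\psi^\perp(w)\rangle|>t$, set
$u_{j+1}:=u_j\pm t\psi^\perp(w)/(4\eta^2)$, with the sign of this inner product.
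Then
\[
\|u-u_{j+1}\|^2\le\|u-u_j\|^2-t^2/(4\eta^2).
\]
So the procedure stops within $4\eta^2/t^2$ steps and has at most
$(2|W|+1)^{4\eta^2/t^2}$ possible outputs. The output $u_j$ satisfies
$\|u-u_j\|\le1$, whence $|\langle u-u_j,\psi^\perp\rangle|\le3t$ on all of $\cZ$.
The total radius for this summand is $4t$.

\emph{Distortion summand.} At a cost of $2t$, we may assume that $\mu$ is supported
on $W$. Let $w^*\in V$ be a nearest point to $w\in W$. The function
$\int G(\cdot,w^*)\dd\mu(w)$ lies within $t$ of one of $(3/t)^{1/t}$ functions. The
remainder is the mean of a random function taking values in
\[
\{0\}\cup\{\pm(G(\cdot,w)-G(\cdot,w^*)):w\in W\}.
\]
These functions are bounded by $2\eta$ and are $4$-Lipschitz. Average
$\kappa:=\lceil8\eta^2t^{-2}\log(4|W|)\rceil$ independent copies. By Hoeffding's
inequality, the average is within $t$ of the mean at all points of $W$ with
probability at least $1-2|W|e^{-\kappa t^2/(8\eta^2)}\ge\frac12$. It is then within
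$9t$ on $\cZ$. There are at most $(2|W|+1)^\kappa$ possible averages, and the total
radius for this summand is $12t$.

Altogether, $\cT$ has a cover of radius $20t$ with arbitrary centers, whose
log-cardinality is at most a universal multiple of
$t^{-1}\log(3/t)+\eta^2t^{-2}D^2\log^2(2/t)$. The claim follows since
$\eta^2\le4t^{2/D}$ and $D\ge2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:transfer}}

Write $\hat v:=v_{P'}(\hat f)$ and $S:=\sup_{h\in\cT}\int h^{f_0}\dd(P-P')$. Since
$h(x,\hat f(x))\ge h^{f_0}(x)$, \eqref{eq:tube} gives
\[
\|v_P(f_0)-\hat v\|_\BB=\sup_{h\in\cT}\Big\{\int h(x,f_0(x))\dd P
-\int h(x,\hat f(x))\dd P'\Big\}\le S+6\eps .
\]
It remains to prove the other bound. Put $p(x):=P(\{x\})$ and
\[
c(f):=\int p(x)\mathbf 1\{f(x)\ne\hat f(x)\}\dd P(x)
=\sum_ap_a^2\,\mathbf 1\{f(a)\ne\hat f(a)\},
\]
and let $R:=S+6\sum_a|p_a-P'(\{a\})|(1\wedge p_a/\tau)$.

\underline{Step 1 -- A mixture that relabels few atoms.}
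Let $\mathcal K\subset\BB\times\RR$ be the convex hull of
$\{(v_P(f),c(f)):f\in\mathsf T(f_0)\}$. The function $\ell(v-\hat v)+c/\tau$ is
affine and continuous in $(v,c)\in\mathcal K$, and also in $\ell$ on the
weak$^*$-compact unit ball of $\BB^*$. The minimax theorem of \citet{Sion} therefore
gives
\begin{multline}\label{eq:sion}
\inf_{(v,c)\in\mathcal K}\Big\{\|v-\hat v\|_\BB+\frac c\tau\Big\}\\
=\sup_{h\in\cT}\inf_{f\in\mathsf T(f_0)}\Big\{\int h(x,f(x))\dd P+\frac{c(f)}\tau
-\int h(x,\hat f(x))\dd P'\Big\}.
\end{multline}
Fix $h\in\cT$. A Borel subset of $\cX\times\cY$ with nonempty compact sections has
a Borel selection \citep[Theorem~18.18]{Kec}. Hence some $f_h\in\mathsf T(f_0)$
satisfies $h(x,f_h(x))=h^{f_0}(x)$ for all $x$. Let
$e(x):=h(x,\hat f(x))-h^{f_0}(x)\in[0,6]$. Choose $f=\hat f$ where $e\le p/\tau$,
and $f=f_h$ elsewhere. For this $f$, the expression on the right of
\eqref{eq:sion} is at most
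\[
\int\Big(h^{f_0}+e\wedge\frac p\tau\Big)\dd P-\int(h^{f_0}+e)\dd P'
\le S+\int\Big(e\wedge\frac p\tau\Big)\dd(P-P')\le R.
\]
The last step holds because $e\wedge(p/\tau)$ vanishes off the atoms of $P$. Thus,
for every $\eta>0$, there are finitely many $f_j\in\mathsf T(f_0)$, $j\ge1$, and
probability weights $\theta_j$ such that $\bar v:=\sum_j\theta_jv_P(f_j)$ and
$\bar c:=\sum_j\theta_jc(f_j)$ satisfy
\begin{equation}\label{eq:mixture}
\|\bar v-\hat v\|_\BB+\bar c/\tau\le R+\eta .
\end{equation}

\underline{Step 2 -- Rounding.}
There is a finite Borel partition $(A_i)$ of $\cX$ in which each cell is a
singleton or has $P$-mass at most $\eta$. Indeed, after removing the finitely many
atoms of mass at least $\eta$, every point has a neighborhood of remaining mass
less than $\eta$, and $\cX$ is compact.

Draw indices $j(i)\sim\theta$ independently and set $f:=f_{j(i)}$ on $A_i$. Then
$f\in\mathsf T(f_0)$, $\EE v_P(f)=\bar v$, and $\EE c(f)=\bar c$. The signed measures
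$\mu_i:=(\id,f)_\sharp(P|_{A_i})-(\id,\hat f)_\sharp(P|_{A_i})$ are independent.
They satisfy $\sum_i\Phi\mu_i=v_P(f)-v_P(\hat f)$ and
\[
\sum_i\|\mu_i\|_\TV^2\le4\sum_iP\big(A_i\cap\{f\ne\hat f\}\big)^2\le4\big(c(f)+\eta\big).
\]
By Lemma~\ref{lem:type}, for a universal $c_0$, some realization of $f$ has
\[
\|v_P(f)-\bar v\|_\BB\le2\sqrt{c_0D(\bar c+\eta)}\le c_0D\tau+(\bar c+\eta)/\tau .
\]
Together with \eqref{eq:mixture}, this gives
$\|v_P(f)-\hat v\|_\BB\le R+c_0D\tau+\eta+\eta/\tau$. Let $\eta\to0$.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Constants here have the dependence stated in the corollary.

\emph{Part 1.} By \eqref{eq:lip} and bounded convergence, universal classes give the
same GMMD as the classes of all Borel maps, for every pair of distributions. So
$\omega(1)=0$. Take $\eps=1$ in Theorem~\ref{thm:main}.

\emph{Part 2.} There is $H'\ge1$, depending on $K,C,H$, with $r_\cX\le H'd_\cX/K$ and
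$r_\cY\le H'd_\cY/K$. Given $u>0$, take $\eps=1\wedge(2H'u/K)$, so that
$\omega(\eps)+\Lambda\eps\lesssim u$. If $\eps=1$, the entropy terms vanish.
Otherwise,
\[
I(\cF,\eps)\le2\int_{\eps/2}^1\sqrt{\log N(\cF,t)}\dd t
\le\frac{2H'}K\int_u^K\sqrt{\log N(\cF,d_\cF,t)}\dd t,
\]
and similarly for $\cG$. Take the infimum over $u$.

\emph{Part 3.} Extend each coordinate of an $L$-Lipschitz map to a cube. The entropy
bound for Lipschitz functions \citep[Theorem~2.7.1]{VW} gives
$\log N(\cF,d_\cF,t)\lesssim(L/t)^{d_x}$. Since $r_\cY\lesssim d_\cY^\alpha$ and
$d_x>2\alpha$, we get $I(\cF,\eps)\lesssim L^{d_x/2}\eps^{1-d_x/(2\alpha)}$, and
similarly for $\cG$. For $\eps=1\wedge L^\alpha(n^{-\alpha/d_x}+m^{-\alpha/d_y})$, every
term in Theorem~\ref{thm:main} is $O(\eps)$.

\emph{Part 4.} As $P,Q$ are atomless, it suffices to show $\omega(1)\lesssim L^{-1/2}$.
Let $f$ be any Borel map, and split $\cX$ into cubes $A_i$ of side
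$s:=1/\lceil\sqrt L\rceil$. Draw $\xi_i\sim P(\cdot\,|A_i)$ independently (arbitrarily
if $P(A_i)=0$), and set $\tilde f:=f(\xi_i)$ on $A_i$. The Hilbert components of
$\EE v_P(\tilde f)$ and $v_P(f)$ coincide, and their first components differ by at
most $s\sqrt{d_x}/K$. Since $\sum_iP(A_i)^2\le\beta s^{d_x}\le\beta s^2$,
Lemma~\ref{lem:type} provides a realization with
$\|v_P(\tilde f)-v_P(f)\|_\BB\lesssim s$.

Let $\chi(x):=1\wedge\big(L\operatorname{dist}(x,\bigcup_i\partial A_i)/\sqrt{d_y}\big)$.
The map $\chi\tilde f$ takes values in $\cY$, is $L$-Lipschitz on each cell, and
vanishes on the cell boundaries. It is therefore in $\cF$. It differs from
$\tilde f$ on a set of $P$-mass $O(1/(Ls))$. Hence
$\|v_P(\chi\tilde f)-v_P(f)\|_\BB\lesssim L^{-1/2}$. Treat $g$ in the same way and apply
\eqref{eq:lip}.\qed

\subsection{Proof of Theorem~\ref{thm:atoms}}\label{app:atoms}

From now on we omit the superscript $\cF,\cG$, and constants may depend on the
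dimensions, $\lambda_x,\lambda_y$, $L$, and $\alpha$. We use two standard facts.

\emph{Two priors.} Fix $Q$ and consider two priors on $P$ whose mixtures of
$P^{\otimes n}$ are within $d_\TV$-distance $\frac14$. Suppose that
$\UD(P\|Q)\le u$ with probability at least $\frac34$ under one prior, and
$\UD(P\|Q)\ge u+2\Delta$ with probability at least $\frac34$ under the other. Then
every estimator has worst-case risk at least $\Delta/8$. Indeed, thresholding the
estimator at $u+\Delta$ gives a test whose error probabilities sum to at least
$\frac34$. So the two probabilities of an estimation error of at least $\Delta$ sum
to at least $\frac14$.

\emph{Moment matching} \citep{LNS,CL,WY}. Let $\varphi$ be continuous on a compact
interval, and let $E_M(\varphi)$ be its uniform distance from the polynomials of
degree at most $M$. There are probability measures $\nu_0,\nu_1$ on the interval with
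equal moments up to order $M$ and $\int\varphi\dd(\nu_1-\nu_0)=2E_M(\varphi)$. On
$[-1,1]$, Bernstein's theorem gives $E_M(|\cdot|)\gtrsim1/M$.

\medskip
By universality, we may take $\cF,\cG$ to be all Borel maps. We reduce GMMD to a
subset-sum problem and then analyze that problem.

\underline{Step 1 -- The penalty is exact.}
Write $d:=d_y$, $\mathbf 1:=(1,\dots,1)$, and
$Q_q:=(1-q)\delta_0+q\delta_{\mathbf 1}$ for $q\in[0,1]$. Let $\bar y$ be the average
of the coordinates of $y$ and $\cY_+:=\{\bar y>\frac12\}$. Set $\pr(y):=\mathbf 1$ on
$\cY_+$ and $\pr(y):=0$ elsewhere. We claim that, for some $A=A(d)$ and all $q$ and
$\nu\in\cP(\cY)$,
\begin{equation}\label{eq:exact}
\Xi_q(\nu):=\int\|y-\pr(y)\|\dd\nu+|\nu(\cY_+)-q|\le A\,\MMD_\cY(\nu,Q_q).
\end{equation}
Expanding $e^{\langle y,y'\rangle}$ in a power series shows that $\cH_\cY$ contains
every polynomial multiplied by $e^{-\|y\|^2/2}$. In particular, it contains
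\[
u_1(y):=\bar y(1-\bar y)e^{(d-\|y\|^2)/2},\qquad u_2(y):=\bar y\,e^{(d-\|y\|^2)/2}.
\]
We have $\|y-\pr(y)\|\le d\min\{\bar y,1-\bar y\}\le2d\,u_1(y)$ and
$\int u_1\dd Q_q=0$. So the first term of $\Xi_q(\nu)$ is at most
$2d\|u_1\|_{\cH_\cY}\MMD_\cY(\nu,Q_q)$. Next, $u_2\circ\pr$ is the indicator of
$\cY_+$ and $\int u_2\dd Q_q=q$. Hence
\[
|\nu(\cY_+)-q|\le\|u_2\|_{\mathsf{Lip}}\int\|y-\pr(y)\|\dd\nu
+\|u_2\|_{\cH_\cY}\MMD_\cY(\nu,Q_q),
\]
which proves \eqref{eq:exact}. Note also that
$\mathsf W_1(\nu,Q_q)\le\sqrt d\,\Xi_q(\nu)$. We set $\lambda_0:=(3\sqrt d+1)A$.

\underline{Step 2 -- Reduction to subset sums.}
Define
\[
F_q(\nu):=\inf_g\cJ\big(\delta_0\otimes\nu,(g,\id)_\sharp Q_q\big),\qquad
\rho_q:=F_q(Q_q).
\]
The function $F_q(\nu)-\lambda_y\MMD_\cY(\nu,Q_q)$ depends on $\nu$ only through the
$\pi\otimes\pi$ and $\pi\otimes\gamma$ distortions, so it is $3$-Lipschitz for
$\mathsf W_1$. By Step 1,
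\[
F_q(\nu)-\rho_q\ge\lambda_y\MMD_\cY(\nu,Q_q)-3\sqrt d\,\Xi_q(\nu)\ge|\nu(\cY_+)-q|.
\]
In the other direction, $F_q(Q_{q'})-\rho_q\le A'|q'-q|$ with
$A':=3\sqrt d+2\lambda_y$.

For an integer $\kappa$, fix distinct $x_1,\dots,x_{2\kappa}\in\cX$ of norm at most
$1/n$. For a probability vector $p$, put
\[
P_p:=\sum_ip_i\delta_{x_i},\qquad
b(p,q):=\min_{S\subset\{1,\dots,2\kappa\}}\Big|\sum_{i\in S}p_i-q\Big|.
\]
By \eqref{eq:lip}, replacing $(\id,f)_\sharp P_p$ by $\delta_0\otimes f_\sharp P_p$
changes $\cJ$ by $O(1/n)$. Thus $\UD(P_p\|Q_q)=\inf_fF_q(f_\sharp P_p)+O(1/n)$. The
mass $f_\sharp P_p(\cY_+)$ is always a subset sum of $p$, and every subset sum $q'$
arises from a map with $f_\sharp P_p=Q_{q'}$. Therefore, uniformly in $\kappa,p,q$,
\begin{equation}\label{eq:subset}
b(p,q)-O(1/n)\le\UD(P_p\|Q_q)-\rho_q\le A'b(p,q)+O(1/n).
\end{equation}

\underline{Step 3 -- The plug-in estimator.}
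Let $\kappa:=\lfloor n^{1/3}/2\rfloor$, let $p$ be uniform, and let $\hat p$ be the
vector of empirical frequencies. Consider the subset sum
\[
S_n:=\sum_{j=1}^\kappa\hat p_{2j-1}\vee\hat p_{2j}
=\frac12+\frac12\sum_{j=1}^\kappa|\hat p_{2j-1}-\hat p_{2j}|,
\]
and choose $q:=\EE S_n=:\frac12+t$. The variable $V:=n(\hat p_1-\hat p_2)$ is a sum of
i.i.d.\ symmetric $\{0,\pm1\}$-valued variables, with $\EE V^2=n/\kappa$ and
$\EE V^4\le4(n/\kappa)^2$. By H\"older's inequality,
$\frac12\sqrt{n/\kappa}\le\EE|V|\le\sqrt{n/\kappa}$. Since $t=\kappa\EE|V|/(2n)$,
\[
\tfrac14\sqrt{\kappa/n}\le t\le\tfrac12\sqrt{\kappa/n}\le1/(4\kappa).
\]
The subset sums of $p$ are the multiples of $1/(2\kappa)$ in $[0,1]$, so
$b(p,q)=t\gtrsim n^{-1/3}$. On the other hand, changing one observation changes $S_n$
by at most $1/n$. The Efron--Stein inequality gives
$\EE b(\hat p,q)\le\EE|S_n-q|\le n^{-1/2}$. For $P=P_p$ and $Q=Q_q$, it follows from
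\eqref{eq:subset} and \eqref{eq:oneside} that
\[
\UD(P\|Q)-\EE\,\UD(P_n\|Q_m)\ge t-O(n^{-1/2})\gtrsim n^{-1/3}.
\]

\underline{Step 4 -- Arbitrary estimators.}
Now let $M:=\lceil\log n\rceil$, $\kappa:=\lceil(n/M)^{1/3}\rceil$, and
$s:=1/(4\kappa)$. Take the moment-matched measures $\nu_0,\nu_1$ for $|\cdot|$ on
$[-1,1]$. Under prior $i\in\{0,1\}$, draw $\theta_1,\dots,\theta_\kappa$ i.i.d.\ from
$\nu_i$ and set
\[
p_{2j-1}:=\frac{1+s\theta_j}{2\kappa},\qquad p_{2j}:=\frac{1-s\theta_j}{2\kappa},\qquad
T:=\frac s{2\kappa}\sum_j|\theta_j| .
\]
The means $t_i$ of $T$ satisfy $t_1\le s/2$ and $t_1-t_0\gtrsim s/M$. By Chebyshev's
inequality, $|T-t_i|\le s/\sqrt\kappa$ with probability at least $\frac34$ under prior
$i$.

Choose $q:=\frac12+t_1$, which is at distance $t_1$ from the multiples of
$1/(2\kappa)$. Every subset sum of $p$ is within $T$ of such a multiple, and
$\frac12+T$ is a subset sum. Hence $t_1-T\le b(p,q)\le|T-t_1|$. Both $s/\sqrt\kappa$
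and $1/n$ are $o(s/M)$. So \eqref{eq:subset} shows that the priors are separated as
required, with
\[
\Delta\gtrsim s/M\gtrsim n^{-1/3}(\log n)^{-2/3}.
\]

It remains to compare the mixtures. Record each observation as a pair index $j$ and a
sign. The indices are uniform whatever $\theta$ is. Conditionally on them, the signs
belonging to different pairs are independent under each mixture. If pair $j$ occurs
$n_j$ times, then its signs $\sigma\in\{\pm1\}^{n_j}$ have density
\[
\int\prod_{l=1}^{n_j}(1+s\theta\sigma_l)\dd\nu_i(\theta)
=\sum_{J\subset\{1,\dots,n_j\}}s^{|J|}\Big(\int\theta^{|J|}\dd\nu_i\Big)\prod_{l\in J}\sigma_l
\]
with respect to the uniform law. The terms with $|J|\le M$ agree for $i=0,1$. By
orthonormality of the products, the $d_\TV$-distance between these two laws is at most
$(\sum_{l>M}\binom{n_j}ls^{2l})^{1/2}$. We have $\EE\binom{n_j}l\le(n/\kappa)^l/l!$ and
$ns^2/\kappa\le M/16$. Summing over $j$ and using Jensen's inequality, the distance
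between the mixtures is at most
\[
\kappa\Big(\sum_{l>M}\frac{(M/16)^l}{l!}\Big)^{1/2}
\le\kappa\Big(\sum_{l>M}e^{-l}\Big)^{1/2}\le\kappa n^{-1/2}\to0 .
\]
This proves the bound on $\cR_{n,m}$.

\underline{Step 5 -- Atomless distributions.}
Let $P^0$ and $Q$ be uniform on $[0,\eta]^{d_x}$ and $[0,\eta]^{d_y}$, and let $P^1$ be
uniform on $\cX$. Constant maps show that $\UD(P^0\|Q)\to0$ as $\eta\to0$. Considering
$\nu=g_\sharp Q$ gives
\[
\UD(P^1\|Q)\ge\min_{\nu\in\cP(\cX)}\Big\{\int\|x-x'\|\dd(\nu\otimes\nu)
+\lambda_x\MMD_\cX(P^1,\nu)\Big\}-\eta\sqrt{d_y}.
\]
The minimum exists by weak compactness, and it is positive because $P^1$ is not a point
mass. Fix $\eta$ such that $\UD(P^1\|Q)>\UD(P^0\|Q)$.

Let $\kappa:=\lceil8\sqrt n\rceil$, and consider the atomless measures
$\cos^2(\frac{\pi j}{2\kappa})P^0+\sin^2(\frac{\pi j}{2\kappa})P^1$ for
$0\le j\le\kappa$. For some two consecutive ones, the GMMD values differ by
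$\gtrsim1/\kappa$. Their Hellinger affinity is at least $\cos\frac\pi{2\kappa}$. Hence
their $n$-fold products are within $d_\TV$-distance
$(1-\cos^{2n}\frac\pi{2\kappa})^{1/2}\le\frac{\pi\sqrt n}{2\kappa}<\frac14$. The
two-prior bound gives $\cR^0_{n,m}\gtrsim n^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

We let $Q$ live on a fine family of parallel hyperplanes. A Lipschitz map can push a
sparse measure onto these hyperplanes, but not a measure whose density is bounded
below.

Let $U$ be uniform on $[0,1]^d$, and let $\delta$ be the reciprocal of a large integer.
Split $[0,1)^d$ into $N:=\delta^{-d}$ half-open cells of side $\delta$. Define
$s(x):=x_1-\delta\lfloor x_1/\delta\rfloor$, $T(x):=x-s(x)e_1$, $Q:=T_\sharp U$, and
\[
k_\cY(y,y'):=k_0(y,y')+\delta^{2\alpha}\cos\big(2\pi(y_1-y_1')/\delta\big).
\]
For $u=\|y-y'\|$, the squared distance between features is at most
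\[
(2\wedge u^2)+\delta^{2\alpha}\big(2\wedge(2\pi u/\delta)\big)^2\le(2+4\pi^2)u^{2\alpha}.
\]
So $k_\cY$ is $\alpha$-regular with constant $7$, and Assumption~\ref{ass} holds
uniformly in $\delta$. For $\alpha=\frac12$, the kernel is $(1+2\pi)$-Lipschitz. It is
characteristic because $k_0$ is. Writing $\MMD_0$ for the MMD of $k_0$, we have
$\MMD_0\le\mathsf W_1$ and
\begin{equation}\label{eq:split}
\MMD_\cY(\nu,Q)^2=\MMD_0(\nu,Q)^2
+\delta^{2\alpha}\Big|1-\int e^{2\pi\mathrm iy_1/\delta}\dd\nu\Big|^2 .
\end{equation}

\underline{Step 1 -- Measures bounded below.}
We claim that, for some $c_1=c_1(d,L)>0$ and all small $\delta$,
\begin{equation}\label{eq:dense}
P\ge U/4\quad\Longrightarrow\quad\UD(P\|Q)\ge c_1\lambda_y\delta^\alpha .
\end{equation}
Let $f\in\cF$ have first coordinate $f_1$. The probability measures supported in some
slab $\{a\le y_1\le a+\frac12\}$ form a weakly compact set that does not contain $U$.
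They are therefore at $\MMD_0$-distance at least some $c'>0$ from $U$. If the range of
$f_1$ has length at most $\frac12$, then $\MMD_\cY(f_\sharp P,Q)\ge c'-\delta$, which
suffices.

Otherwise, $f_1$ differs by at least $\frac14$ between two balls of radius $1/(8L)$
centered in the cube. So $\EE|f_1(X)-f_1(X')|\ge c_2(d,L)>0$ for independent
$X,X'\sim U$. Let $\Psi:=f_1-\frac\delta{2\pi}\sin(2\pi f_1/\delta)$. Changing one
coordinate at a time gives
\[
c_2-\delta\le\EE|\Psi(X)-\Psi(X')|\le\sum_{i=1}^d\int|\partial_i\Psi|\dd U
\le dL\int\big(1-\cos(2\pi f_1/\delta)\big)\dd U .
\]
Since $P\ge U/4$, \eqref{eq:split} yields \eqref{eq:dense} with $c_1:=c_2/(8dL)$.

\underline{Step 2 -- Sparse measures.}
For $P'\in\cP(\cX)$, call a cell occupied if it has positive mass. Let $A$ be the union
of the occupied cells whose closure meets the closure of no other occupied cell.
Distinct cells of $A$ are at least $\delta$ apart, so $s$ is $1$-Lipschitz on $A$.
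Extend $s|_A$ to a $1$-Lipschitz function $\tilde s:\cX\to[0,\delta]$, and set
\[
f(x):=\big((x_1-\tilde s(x))_+,x_2,\dots,x_d\big),\qquad g:=\id .
\]
The map $f$ is $2$-Lipschitz, equals $T$ on $A$, and is within $\delta$ of $T$
everywhere. The three distortions of $(f,g)$ sum to at most $2\delta$. By
\eqref{eq:split},
\[
\UD(P'\|Q)\le(2+\lambda_x)\delta+3\lambda_y\delta^\alpha P'(A^c)+\zeta(P'),
\]
where $\zeta(P'):=\lambda_x\MMD_0(P',U)+\lambda_y\MMD_0(T_\sharp P',T_\sharp U)$.

Set $\lambda_0:=40/c_1$, and fix $\eta\in(0,\frac14]$ with $12\cdot3^d\eta\le c_1/20$.
Suppose that a random $P'$ satisfies, as $\delta\to0$,
\begin{equation}\label{eq:cond}
\EE P'(A^c)\le4\cdot3^d\eta+o(1),\qquad\EE\zeta(P')=o(\delta^\alpha).
\end{equation}
Then, for small $\delta$,
\begin{equation}\label{eq:sparse}
\EE\,\UD(P'\|Q)\le\big(\tfrac1{10}+o(1)\big)c_1\lambda_y\delta^\alpha
\le c_1\lambda_y\delta^\alpha/8 .
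\end{equation}

\underline{Step 3 -- The plug-in estimator.}
Take $P=U$ and $1/\delta=\lceil(n/\eta)^{1/d}\rceil$. A union bound gives
$\EE P_n(A^c)\le3^dn\delta^d\le3^d\eta$. Also, $\EE\zeta(P_n)=O(n^{-1/2})=o(\delta^\alpha)$
since $d\ge3$. Combining \eqref{eq:dense}, \eqref{eq:sparse}, and \eqref{eq:oneside}
gives $\cE_{n,m}(U,Q)\gtrsim\delta^\alpha\gtrsim n^{-\alpha/d}$.

\underline{Step 4 -- Arbitrary estimators.}
Let $M:=\lceil2\log n\rceil$, $B:=1+3M^2/\eta^2$, and $\varphi(u):=1/u$ on $[1,B]$. The
best polynomial approximation of $\varphi$ of degree at most $M$ is bounded by
$\frac32$. By Markov's polynomial inequality, its derivative is bounded by
$3M^2/(B-1)=\eta^2$. Comparing the points $1$ and $1/\eta$ gives
$2E_M(\varphi)\ge1-2\eta$. So the moment-matched measures for $\varphi$ satisfy
\[
\beta_1:=\int u^{-1}\dd\nu_1\ge1-2\eta\ge\tfrac12,\qquad
\beta_0:=\int u^{-1}\dd\nu_0\le2\eta .
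\]
Define the probability measures
\[
\tilde\nu_1(\mathrm du):=\frac{\nu_1(\mathrm du)}{\beta_1u},\qquad
\tilde\nu_0(\mathrm du):=\frac{\nu_0(\mathrm du)}{\beta_1u}
+\Big(1-\frac{\beta_0}{\beta_1}\Big)\delta_0(\mathrm du).
\]
They have equal moments up to order $M$ and common mean $\bar w:=1/\beta_1\in[1,2]$. The
first is supported in $[1,B]$, and the second gives mass at most $4\eta$ to $(0,B]$.

Take $1/\delta=\lceil(4e^2nB/M)^{1/d}\rceil$, so that $N$ is of order $n\log n$ and
$B/\sqrt N=o(\delta^\alpha)$. Under prior $i$, draw $W_1,\dots,W_N$ i.i.d.\ from
$\tilde\nu_i$. Let $\tilde P$ have density $W_j/\bar w$ on cell $j$, and let $P$ be its
normalization, with $P=U$ if $\tilde P=0$. For any Hilbert-valued function $\psi$ with
$\|\psi\|\le1$, a variance computation gives
\[
\EE\Big\|\int\psi\dd(\tilde P-U)\Big\|\le\frac B{\sqrt N},\qquad
\EE\|\tilde P-P\|_\TV=\EE|\tilde P(\cX)-1|\le\frac B{\sqrt N}.
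\]
Under prior $1$, we thus have $P\ge U/4$ with probability tending to one, so
\eqref{eq:dense} applies. Under prior $0$, independence of the weights gives
$\EE\tilde P(A^c)\le4\cdot3^d\eta$, so \eqref{eq:cond} holds for $P$. By
\eqref{eq:sparse} and Markov's inequality, $\UD(P\|Q)\le c_1\lambda_y\delta^\alpha/2$ with
probability at least $\frac34$. The priors are therefore separated, with
$\Delta\gtrsim(n\log n)^{-\alpha/d}$.

To compare the mixtures, put $t:=2n/N$ and, given the weights, draw independently
$\mathrm{Poisson}(tW_j)$ uniform points in each cell $j$. Expand $e^{-tu}(tu)^k/k!$ in
powers of $u$ and sum over $k$. Since the moments up to order $M$ agree and
$2e^2tB\le M$, the two laws of the count in one cell are within $d_\TV$-distance
\[
\sum_{l>M}\frac{(2tB)^l}{l!}\le\sum_{l>M}e^{-l}\le n^{-2}.
\]
So the two laws of the whole configuration are within $N/n^2\to0$. Under either prior,
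the number of points is Poisson with mean $2n\bar w\tilde P(\cX)$, and so is at least $n$
with probability tending to one. Given the weights and this number, the points listed in
random order are i.i.d.\ from $P$. Keeping the first $n$ shows that the distance between
the two mixtures of $P^{\otimes n}$ tends to zero. The two-prior bound completes the
proof.\qed

\end{document}
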